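# Multi-Scale Zero-Order Search for Stationary Points in a Matérn RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reproducing Kernel Hilbert Space (RKHS) of the Matérn kernel of order $\nu$ and the Hölder space of order $\nu$ have the same sample complexity exponent for noisy global optimization. We ask whether this remains true when the goal is an $\varepsilon$-stationary point in $[0,1]^D$. We give a multi-scale algorithm based on local polynomial fits, together with algorithm-independent lower bounds. For $1<\nu\le2$, the RKHS ball needs $\tilde\Theta(\varepsilon^{-2\nu/(\nu-1)})$ evaluations in every dimension, which is the cost of estimating the gradient at one given point. For $\nu>2$, we determine the exact exponent in every fixed dimension $D>6\nu+13+18/(2\nu-1)$. It is given by the root of a quadratic equation and tends to $6\nu/(2\nu-1)$ as $D\to\infty$. In this range the Hölder ball is polynomially harder, whereas for $D\le3$ the two classes have the same exponent.

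## 1 Introduction

Suppose that a function $f$ on $\mathcal X=[0,1]^D$ can be accessed only through noisy evaluations, and that it has bounded norm in the RKHS of the Matérn kernel $K_\nu$. Shekhar and Javidi (2020) proposed to maximize such a function by embedding the RKHS in a Hölder space and fitting polynomials on cells of several sizes. For global optimization this step costs nothing in the exponent: both classes need about $\varepsilon^{-2-D/\nu}$ evaluations.

The embedding does discard information. A Hölder function can be hard to approximate on every cell at once, while the cells of an RKHS function share a single norm budget. A hard instance for global optimization needs just one rough cell, so the difference is invisible there. A local search passes through many cells, which suggests the following question.

> *How many noisy evaluations are needed to find a stationary point of a function in the Matérn RKHS, and does the Hölder embedding still give the right answer?*

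**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Let
$$G_f(x)=\sup\{\nabla f(x)\cdot v:\ |v|\le1,\ x+tv\in\mathcal X\text{ for small }t>0\}.$$
In the interior, $G_f=|\nabla f|$. A point is *$\varepsilon$-stationary* if $G_f(x)\le\varepsilon$. We put $s=\nu+D/2$. Implied constants may depend on $\nu$, $D$, the norm bound, the noise level and the depth $I$ introduced below. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$, and $\varepsilon$ is always sufficiently small.

### 1.1 Overview of Results

**Assumption 1.** **(A1.1)** $\|f\|_{K_\nu}\le B$ for known $\nu>1$ and $B>0$. **(A1.2)** The evaluation errors are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma>0$.

**Remark 1.** The upper bounds need only sub-Gaussian noise. The kernel enters only through the equivalence of its RKHS norm with the Sobolev norm of $H^s(\mathcal X)$.

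Let $n(\varepsilon)$ be the least budget with which some randomized strategy returns an $\varepsilon$-stationary point with probability at least $2/3$, for every such $f$. Let $\beta$ be the unique root in $(\frac1{2\nu+1},1)$ of
$$(2+\beta)\big((2\nu+1)\beta-1\big)=(2\nu+D)(2-\beta)(1-\beta),\tag{1}$$
and define
$$u=\frac{D(1-\beta)}{4-\beta},\qquad e_*=\frac{4(\nu+u)}{2\nu-2+u},\qquad e_0=\frac{2\nu}{\nu-1},\qquad D_0=6\nu+13+\frac{18}{2\nu-1}.$$
Here $e_0$ is the classical exponent for estimating a derivative at a given point (Stone, 1980). Our contributions are as follows.

- For $1<\nu\le2$ and every $D$, we show that $n(\varepsilon)=\tilde\Theta(\varepsilon^{-e_0})$.
- For $\nu>2$, we show that $n(\varepsilon)\le\varepsilon^{-e_*-o(1)}$ in every dimension, and that **$e_*$ is the exact exponent for every $D>D_0$** (Theorems 1 and 2).
- For $\nu>2$ and $D>D_0$, the Hölder ball has a strictly larger exponent (Corollary 1). For $D\le1+e_0$, both balls have exponent $e_0$ (Proposition 1).

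For $\nu>2$ and $1+e_0<D\le D_0$, our bounds do not match.

### 1.2 Related Work

For global optimization, the Matérn lower bound is due to Scarlett et al. (2017), and Wang et al. (2018) treat Hölder classes. Singh (2021) and Lee and Javidi (2025) develop the connection between the two settings.

For local Bayesian optimization, Wu et al. (2023) obtain a squared gradient norm of $\tilde O(n^{-1/3})$ from $n$ noisy evaluations, which corresponds to exponent $6$. Their objective is a Gaussian process sample path. A frequentist analysis of local Bayesian optimization appears in arXiv:2612.31563. We know of no earlier matching bounds for $n(\varepsilon)$.

Vavasis (1993) initiated the study of stationary points in fixed dimension. Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) developed trapping algorithms, which Zhou et al. (2026) extend to higher smoothness. We borrow their test of whether a point can be reached with a prescribed slope. Proposition 1 is a direct adaptation of their method to noise.

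The closest lower bounds are those of arXiv:2612.42959 and arXiv:2612.46252. They use recursive hidden-path constructions in fixed dimension, for exact oracles and pointwise smoothness conditions. Our construction is of the same general kind. In our setting all parts of the path share one norm budget, and a part of small height is also costly to detect. These two effects produce equation (1).

Several other ideas are classical. Random sampling before local search is due to Aldous (1983), and randomizing the tail of a hidden path is used by Aaronson (2006). Counting rough cells goes back to Birman and Solomyak (1967), and shifting a grid to Hochbaum and Maass (1985).

## 2 LP-Ascent Algorithm

The algorithm keeps a current point $x$, initially arbitrary. It uses three routines, defined in Section 2.1.

- $\mathtt{Val}(x,a)$ estimates $f(x)$ to accuracy $a$.
- $\mathtt{Probe}(E,a)$ returns a candidate maximizer in a cell $E$, with an estimate of its value.
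- $\mathtt{Climb}$ either improves $x$ by a short move, or halts the whole algorithm with a recommendation.

**Inputs.** The inputs are $\varepsilon,\nu,B,\sigma$ and an integer depth $I\ge1$. Put $\lambda=\log^2(1/\varepsilon)$ and $\tau=\varepsilon/\lambda$.

If $\nu\le2$, the algorithm sets $r=1/4$ and calls $\mathtt{Climb}$ until it halts.

If $\nu>2$, define $r$ by $\tau=r^{\nu-1+u/2}$. For $i\ge0$, set
$$
\begin{gathered}
\theta=\frac{2-\beta}{(2\nu+1)\beta-1},\qquad N=r^{-u},\qquad \delta=\tau r=r^\nu N^{-1/2},\qquad m_i=N^{\beta^i},\\
\delta_i=m_i\delta,\qquad N_i=N/m_i,\qquad h_{i+1}=rm_i^\theta,\qquad M_{i+1}=h_{i+1}^{2\nu}/\delta_i^2 .
\end{gathered}\tag{2}
$$
At level $i$, the accuracy is $\delta_i$ and the cell size is $h_i$. The analysis will show that level $i$ is started $O(N_i)$ times and uses $O(M_i)$ cells.

Level $0$ has the single cell $\mathcal X$. For $1\le i\le I+1$, take a grid of half-open cubes whose mesh is $h_i$ rounded up to a power of two. The level-$i$ cells are the intersections of these cubes with $\mathcal X$. All grids share one uniformly random shift, so they are nested. A *wall* of a level-$i$ cell is a level-$(i+1)$ subcell whose cube touches the boundary of the larger cube.

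**Steps of the Algorithm.** Cells are gradually marked *active* and then stay active. At first only $\mathcal X$ is active. The algorithm calls $\mathtt{Explore}(0)$, where $\mathtt{Explore}(i)$ does the following.

1. Consider the *batch* of level-$(i+1)$ subcells of those active level-$i$ cells that no earlier call has processed. Probe each at accuracy $\delta_i$, independently with probability $\min\{1,\lambda N_i/M_{i+1}\}$. Move $x$ to the candidate with the largest estimate if that estimate is at least $\mathtt{Val}(x,\delta_i)+2\delta_i$.

2. Call $\mathtt{Climb}$ $\lceil20m_i\rceil$ times. If $i=I$, keep calling it.

3. If $i<I$, repeat the following.
   - Activate the level-$(i+1)$ cell containing $x$.
   - Whenever a cell is newly activated, probe all its walls at accuracy $\delta_i$. Mark the cell *live* if some estimate is at least $\mathtt{Val}(x,\delta_i)-7\delta_i$.
   - Activate every level-$(i+1)$ cell that touches a live level-$(i+1)$ cell and lies in an active level-$i$ cell. Continue until none is left.
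   - Call $\mathtt{Explore}(i+1)$.

A call of $\mathtt{Explore}(i)$ ends, along with its subcalls, as soon as $\mathtt{Climb}$ returns a point outside the active level-$i$ cells.

### 2.1 Climb Algorithm

Let $r_j=4^{-j}r$ and $\eta_j=36(j+1)\tau$. For a point $x$, let $E$ be the cell containing $x$ in a fixed grid of mesh $r_j/4$. Let $W_j(x)\subset\mathcal X$ be a cube of side $3r_j$, depending only on $E$, that contains all points of $\mathcal X$ within distance $r_j$ of $E$. Let $J$ be the first index for which the bound (4) below guarantees $e_W\le\tau r_J$ on cubes of side $3r_J$. Thus $J=O(\log(1/\varepsilon))$ and $r_J\asymp\tau^{1/(\nu-1)}$.

$\mathtt{Climb}$ starts with $j=0$ and repeats the following *step at scale $j$*.

- Compute $\hat p=\mathtt{Fit}(W_j(x),\tau r_j)$. Let $x'$ maximize $\hat p(y)-\eta_j\|y-x\|$ over $y\in\mathcal X$ with $\|y-x\|\le r_j$.
- *Accept* if $\mathtt{Val}(x',\tau r_j)-\mathtt{Val}(x,\tau r_j)\ge\eta_j\|x'-x\|+3\tau r_j$. In that case set $x\leftarrow x'$. While $j>0$ and $\|x-a_{j-1}\|>r_{j-1}/4$, discard $a_{j-1}$ and decrease $j$ by one. If now $j=0$, return.
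- Otherwise *reject*, and store the *anchor* $a_j=x$. If $j<J$, increase $j$ by one. If $j=J$, halt and recommend a minimizer of $G_{\hat p}$ over $W_J(x)$.

#### 2.1.1 Local Polynomial (LP) Estimators

**Definition 1.** $\mathtt{Val}(x,a)$ is the average of $\lceil\lambda\sigma^2/a^2\rceil$ evaluations at $x$.

Fix a set of points in the unit cube that is unisolvent for polynomials of degree $\lceil s\rceil-1$. For a cube $W\subset\mathcal X$, $\mathtt{Fit}(W,a)$ interpolates $\mathtt{Val}(\cdot,ca)$ on the rescaled set, where $c$ is a small constant.

**Lemma 1.** Suppose that all calls of $\mathtt{Val}$ attain their stated accuracy. If $W$ has side $h$ and $\hat p=\mathtt{Fit}(W,a)$, then
$$\sup_W|f-\hat p|+h\sup_W|\nabla(f-\hat p)|\le a+e_W,\qquad e_W:=Ch^\nu|f|_{H^s(W)}.\tag{3}$$
For any family of cubes of side $h$ with bounded overlap,
$$\sum_We_W^2\lesssim h^{2\nu}.\tag{4}$$

The Hölder embedding gives (4) only with the sum replaced by a maximum.

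**Definition 2.** For a cell $E$, let $W\subset\mathcal X$ be a cube containing $E$ whose side is the mesh of its grid. $\mathtt{Probe}(E,a)$ returns a point $y\in E$ that maximizes $\mathtt{Fit}(W,a)$ over $E$ to within $a$, together with $v=\mathtt{Val}(y,a)$. We call $E$ *$a$-smooth* if $e_W\le a$, and *$a$-rough* otherwise.

By Lemma 1, a grid of mesh $h$ has $O(h^{2\nu}/a^2)$ cells that are $a$-rough, and
$$\sup_Ef\le v+6a\quad\text{if $E$ is $a$-smooth}.\tag{5}$$

## 3 Analysis of LP-Ascent

**Theorem 1.** Under Assumption 1, with probability at least $2/3$, LP-Ascent returns an $\varepsilon$-stationary point within the following budgets.

- **(a)** If $\nu\le2$, it uses $\tilde O(\varepsilon^{-e_0})$ evaluations.
- **(b)** If $\nu>2$, then for every $\zeta>0$ there is a depth $I$ for which it uses $O(\varepsilon^{-e_*-\zeta})$ evaluations.

*Proof outline.* $\mathtt{Climb}$ pays for fine, expensive scales only in rough cells, and (4) limits their number. Sampling in Step 1 leaves few cells that can still contain better points. Step 3 finds the cells that the search can reach, so that the next level can sample among them. The search can leave these cells only through a rough wall, and the random shift makes such walls rare. The details are in Appendix B.

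**Theorem 2.**

- **(a)** For all $\nu>1$ and $D\ge1$, $n(\varepsilon)\gtrsim\varepsilon^{-e_0}$. The same holds for the Hölder ball of order $\nu$.
- **(b)** If $\nu>2$ and $D>D_0$, then $n(\varepsilon)\ge\varepsilon^{-e_*+o(1)}$.

*Proof outline.* For (b), we build a ridge that climbs through a sequence of long, nearly flat plateaus. Each plateau is placed at random, has a narrow exit at a random point of its side, and carries a smaller copy of the same structure. Level $i$ has about $N_i$ plateaus, which together occupy about $M_i$ cells. The details are in Appendix C.

### 3.1 Comparison with the Hölder Ball

The Hölder ball of order $\nu$ is $\{\|f\|_{\mathcal C^{k,\alpha}}\le L\}$, where $k+\alpha=\nu$ and $\alpha\in(0,1]$.

**Corollary 1.** If $\nu>2$ and $D>D_0$, there is $c>0$ such that the Hölder ball needs at least $\varepsilon^{-e_*-c}$ evaluations.

A condition on the dimension is necessary, both here and in Theorem 2(b).

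**Proposition 1.** For both balls, $\tilde O(\varepsilon^{-e_0}+\varepsilon^{-2-(D-1)/\nu})$ evaluations suffice. Hence both have exponent $e_0$ when $D\le1+e_0$.

These are proved in Appendices C.5 and D.

### 3.2 Summary of Improvements

For $\nu>2$ we have $\theta>1/(2\nu)$, so $0<u<2\nu$ and $e_0<e_*<6\nu/(2\nu-1)$. As $D\to\infty$ we have $\beta\to1$ and $u\to2\nu$. For the two most common differentiable Matérn kernels, the exact exponents are as follows.

| $\nu$ | $D$ | Stationary point | Global maximum |
|---|---|---|---|
| $3/2$ | any | $6$ | $2+2D/3$ |
| $5/2$ | $\le4$ | $10/3$ | $2+2D/5$ |
| $5/2$ | $33$ | $3.619\ldots$ | $15.2$ |
| $5/2$ | $100$ | $3.691\ldots$ | $42$ |
| $5/2$ | $\to\infty$ | $\to15/4$ | $\to\infty$ |

The third column measures error in the gradient, and the fourth measures error in the function value.

## 4 Conclusion and Future Work

For noisy local optimization, the shared norm budget of the Matérn RKHS changes the sample complexity exponent, even in fixed dimension. The main open case is $\nu>2$ with $1+e_0<D\le D_0$. There we know only that the exponent lies between $e_0$ and $\min\{e_*,2+(D-1)/\nu\}$. Our results concern the number of evaluations, and the constants grow quickly with $D$.

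## Appendix A. Preliminaries

We use two standard facts.

- The Matérn RKHS on $\mathcal X$ is $H^s(\mathcal X)$, with an equivalent norm (Wendland, 2004, Chapter 10).
- On the unit cube, $\inf_p\|g-p\|_{H^s}\lesssim|g|_{H^s}$, where $p$ ranges over polynomials of degree $\lceil s\rceil-1$ (Dupont and Scott, 1980). For fractional $s$, $|\cdot|_{H^s}$ is the Slobodeckij seminorm.

*Proof of Lemma 1.* Rescaling $W$ to the unit cube multiplies the seminorm by $h^\nu$. Since $\nu>1$, $H^s$ embeds in $C^1$. Interpolation reproduces polynomials and is a bounded linear map of the data, which gives (3). The squared seminorm is the integral of a fixed nonnegative function over $W$ or $W\times W$, which gives (4). ∎

Equation (1) says that $2s\theta(1-\beta)=2+\beta$. Consequently $u=D/(2s\theta+2)$. Let $V_0=1$ and $V_i=M_ih_i^D$. Substituting (2) gives, for $i\ge1$,
$$\Big(\frac{h_i}{h_{i+1}}\Big)^{2s}=m_{i-1}^2m_i,\qquad M_i=N_i\Big(\frac{h_i}{h_{i+1}}\Big)^{2\nu+1},\qquad V_i=Nr^Dm_{i-1}^{2s\theta-2}=\frac{V_{i-1}}{m_{i-1}^3}.\tag{6}$$
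Also,
$$N=r^{2\nu-2}/\tau^2,\qquad N/\delta^2=\tau^{-e_*}.\tag{7}$$

## Appendix B. Proof of Theorem 1

We stop the algorithm if it exceeds the claimed budget, which is polynomial in $1/\varepsilon$. Each call of $\mathtt{Val}$ fails with probability at most $2e^{-\lambda/2}$. We may therefore assume that none fails, at a cost of $o(1)$ in probability. Then $f(x)$ never decreases.

### B.1 Analysis of Climb

**Lemma 2.**

1. A recommended point is $\varepsilon$-stationary.
2. A call that returns moves $x$ by at most $r$ and raises $f(x)$ by at least $\tau r$.
3. The first $H$ calls cost $\tilde O\big(H(\tau r)^{-2}+\tau^{-4}\max_{r_J\le h\le r}h^{2\nu-4}\big)$ evaluations in total.
4. At most $O(Q+r^{2\nu-2}/\tau^2)$ calls start in any given $Q$ cells of the grid of mesh $r/4$.

*Proof.* An accepted step at scale $j$ satisfies
$$f(x')-f(x)\ge\eta_j\|x'-x\|+\tau r_j.\tag{8}$$
After a rejection, (3) and the choice of $x'$ give, with $W=W_j(a_j)$,
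$$f(y)\le f(a_j)+\eta_j\|y-a_j\|+7\tau r_j+2e_W\qquad(y\in\mathcal X,\ \|y-a_j\|\le r_j).\tag{9}$$

*Part 1.* At scale $J$ we have $e_W\le\tau r_J$. By (9), a maximizer $y^\circ$ of $f(y)-(\eta_J+10\tau)\|y-a_J\|$ on this ball is within $0.9r_J$ of $a_J$. Hence $G_f(y^\circ)\le\eta_J+10\tau$. By (3), $|G_f-G_{\hat p}|\le\tau$ on $W$. The recommended point therefore has $G_f\le\eta_J+12\tau\le\varepsilon$.

*Part 2.* A step at scale $j\ge1$ starts within $r_{j-1}/4$ of $a_{j-1}$. While $a_i$ is stored, every step therefore starts within $\sum_{l\ge i}r_l/4=r_i/3$ of $a_i$, and ends within $7r_i/12$ of it.

When $a_i$ is discarded, all moves since its creation were made at scales $j>i$. Summing (8) gives
$$f(x)-f(a_i)\ge\eta_{i+1}\|x-a_i\|,\qquad\|x-a_i\|>r_i/4.$$
The gain is thus at least $\tau r_i$. Together with (8), this proves part 2. Comparing the same inequality with (9) also shows that
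$$e_{W_i(a_i)}>\tau r_i\quad\text{for every discarded anchor }a_i.\tag{10}$$

*Part 3.* Group the anchors at scale $i$ by the cell of mesh $r_i/4$ that contains them. The anchors of a group share a cube $W$. Every point visited while one of them is stored lies within $r_i$ of the first of them. By (9), the total gain during these periods is at most $(\eta_i+7\tau)r_i+2e_W$.

Each step at scale $i+1$ accounts for a separate gain of at least $\tau r_{i+1}$, either through acceptance or through the later discarding of its anchor. The only exception is an anchor that is still stored. A group therefore accounts for $\tilde O(1+e_W/(\tau r_i))$ steps at scale $i+1$.

By (10), all groups but one have $e_W/(\tau r_i)>1$. For these we bound the ratio by its square and apply (4). This gives $\tilde O(r_j^{2\nu-2}/\tau^2)$ steps at each scale $j\ge1$. There are $H$ steps at scale $0$, and a step at scale $j$ costs $\tilde O((\tau r_j)^{-2})$ evaluations.

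*Part 4.* After the first call that starts in a cell $E$, we have $f(x)\ge\sup_Ef-O(\tau r+e_W)$. This follows from (3) if its first step is accepted, and from (9) otherwise. By part 2, $O(1+(e_W/\tau r)^2)$ calls start in $E$. Now sum over the cells using (4). ∎

For $\nu\le2$, $f$ is bounded and $r=1/4$, so there are $O(1/\tau)$ calls. Their cost is
$$\tilde O(\tau^{-3}+\tau^{-4}r_J^{2\nu-4})=\tilde O(\tau^{-e_0}).$$
This proves Theorem 1(a).

### B.2 Analysis of Explore

Three further events hold together with probability at least $0.9-o(1)$.

**(E1)** For each $i<I$, the level-$(i+1)$ cells have $O(N_{i+1})$ walls in total that are $\delta_i$-rough.

Indeed, there are $O(h_{i+2}^{2\nu}/\delta_i^2)$ such rough cells at level $i+2$. Given that grid, each is a wall with probability $O(h_{i+2}/h_{i+1})$. The product is $O(N_{i+1})$ by (6), and Markov's inequality applies.

**(E2)** In each batch of $\mathtt{Explore}(i)$, rank the $\delta_i$-smooth cells by their supremum of $f$. If there are at least $\lceil M_{i+1}/N_i\rceil$ of them, one of the top $\lceil M_{i+1}/N_i\rceil$ is probed.

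A batch is fixed before its coins are tossed, so this fails with probability at most $e^{-\lambda}$ per batch.

**(E3)** For every $i$ and $q$, the first $q$ coins tossed at level $i$ select $\tilde O(1+qN_i/M_{i+1})$ cells. This follows from Chernoff's bound.

**Lemma 3.** On these events, for $1\le i\le I$, $\mathtt{Explore}(i)$ is called $O(N_i)$ times and $O(M_i)$ level-$i$ cells become active.

*Proof.* We pass from level $i$ to level $i+1$, starting from the single call of $\mathtt{Explore}(0)$.

Suppose an active level-$(i+1)$ cell is not live. By (5), each of its $\delta_i$-smooth walls had supremum less than $f(x)$ when the cell was activated. So $x$ never lies in such a wall afterwards.

Consider a call of $\mathtt{Explore}(i+1)$ that is not the first within its parent call. Just before it, $\mathtt{Climb}$ moved from an active cell $E$ to an inactive neighbor $E'$ inside an active level-$i$ cell. The cell $E$ is not live, since otherwise $E'$ would be active. The move has length at most $r\le h_{i+2}$, so it started in a wall of $E$, and that wall must be rough. The cell $E'$ is then activated, so each rough wall is used in this way at most $3^D$ times. By (E1), there are $O(N_i+N_{i+1})=O(N_{i+1})$ calls.

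We next count live cells. After Step 1, $f(x)\ge v-3\delta_i$ for every estimate $v$ in the batch. By (5) and (E2), all but $\lceil M_{i+1}/N_i\rceil$ smooth cells of each batch so far have supremum at most $f(x)+9\delta_i$.

Step 2 raises $f(x)$ by at least $20m_i\tau r=20\delta_i$. During Step 3, these suprema are therefore at most $f(x)-11\delta_i$. A cell that is being marked live has supremum at least $f(x)-9\delta_i$. Hence it is either rough or one of the exceptions in its batch.

There are $O(M_{i+1})$ rough cells and $O(N_i)$ batches, so there are $O(M_{i+1})$ live cells. Every active cell either touches a live cell or was activated because it contained $x$. There are $O(N_{i+1})$ of the latter, and $N_{i+1}\le M_{i+1}$. ∎

We now add up the costs, using (6).

- Step 1 at level $i$ makes $\tilde O(V_ih_{i+1}^{-D}N_i/M_{i+1})=\tilde O(N_im_i^3)=\tilde O(Nm_i^2)$ probes.
- Step 3 at level $i$ makes $O(M_{i+1}(h_{i+1}/h_{i+2})^{D-1})=O(Nm_i^2)$ probes.

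Each of these probes costs $\tilde O(\delta_i^{-2})$, for a total of $\tilde O(N/\delta^2)$.

The levels $i<I$ call $\mathtt{Climb}$ $O(\sum_iN_im_i)=O(N)$ times. By Lemma 2(4), level $I$ calls it $O(V_Ir^{-D}+N)=O(Nm_{I-1}^{2s\theta-2})$ times. By Lemma 2(3) and (7), the total cost is
$$\tilde O\big(\tau^{-e_*}N^{(2s\theta-2)\beta^{I-1}}\big).$$
Since $\beta<1$, taking $I$ large proves Theorem 1(b). ∎

## Appendix C. Proof of Theorem 2

Call a smooth function $g$ a *layer of type $(a,w,M)$*, where $w\lesssim1$, if its support has volume $O(Mw^D)$ and $|\partial^\alpha g|\lesssim aw^{-|\alpha|}$ for $|\alpha|\le s+1$. Bounding the norms of integer order and interpolating gives
$$\|g\|_{H^s}^2\lesssim Ma^2w^{-2\nu},\qquad\|g\|_{\mathcal C^{k,\alpha}}\lesssim aw^{-\nu}.\tag{11}$$
We call $Ma^2w^{-2\nu}$ the *energy* of the layer.

### C.1 Proof of part (a)

Let $f_z(x)=-2\varepsilon(w^2+|x-z|^2)^{1/2}$. A dyadic partition of unity around $z$ splits $f_z$ into layers of type $(\varepsilon2^lw,2^lw,1)$, $l\ge0$. Both of its norms are therefore $O(\varepsilon w^{1-\nu})$. This is small enough if $w=C\varepsilon^{1/(\nu-1)}$ with $C$ large.

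Every $\varepsilon$-stationary point of $f_z$ lies within $w/\sqrt3$ of $z$. Two centers at distance $2w$ give disjoint sets of solutions, and functions that differ by at most $4\varepsilon w$. Distinguishing them takes $\Omega(\sigma^2/(\varepsilon w)^2)=\Omega(\varepsilon^{-e_0})$ evaluations. ∎

### C.2 Parameters and building blocks

Assume from now on that $\nu>2$ and $D>D_0$. Fix $I$, and use the parameters (2) with $r\to0$. Set $h_0=\Lambda_0=1$, and define
$$\Lambda_i=M_ih_i\ \ (i\ge1),\qquad\ell_i=\frac{\Lambda_i}{N_i},\qquad\varepsilon_i=\frac{\delta_i}{\ell_i}=\frac{\delta_0}{\Lambda_i},\qquad\phi_i=\frac{\Lambda_{i+1}}{\Lambda_i},\qquad R_{i+1}=c\,h_i\phi_i^{-1/(D-1)},$$
where $c$ is the constant of Lemma 5. A level-$i$ plateau will have radius $h_i$, length about $\ell_i$ and slope $\varepsilon_i$. By (6),
$$\ell_i=h_i(h_i/h_{i+1})^{2\nu+1}\quad(i\ge1),\qquad(h_{i+1}/R_{i+1})^{D-1}\asymp m_i^{-3}\quad(i\ge0).\tag{12}$$

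Write $a\ll b$ if $b/a$ is at least a positive power of $N$. We claim that
$$\phi_i\gg1,\qquad\varepsilon_i\ge\delta/r,\qquad h_{i+1}\ll R_{i+1}\ll h_i,\qquad R_{i+1}\ll\ell_{i+1}.\tag{13}$$

The root $\beta$ increases with $D$, and $\theta$ decreases with $\beta$. The equality $(2\nu+1)\theta=2$ holds at $\beta=(4\nu+4)/(6\nu+3)$, which corresponds to $D=D_0$. Hence $(2\nu+1)\theta<2$. For $i\ge1$ we have $\Lambda_i=Nr\,m_{i-1}^{(2\nu+1)\theta-2}$, so $\phi_i\gg1$ and $\Lambda_i\le Nr$.

For $i=0$, we have $\log_N\phi_0=2\nu\theta-1-(2\nu\theta+2)/D$. This is positive, because $2\nu\theta+2<4$ and
$$2\nu\theta-1\ge2(1-\beta)=\frac{2+\beta}{s\theta}>\frac5s>\frac5D.$$
The first three claims follow, using (12). The last follows from (12) and $\ell_{i+1}/h_{i+1}\ge m_i^{5/s}$, since $5/s>3/(D-1)$.

Write points as $(t,y)\in\mathbb R\times\mathbb R^{D-1}$. Fix a smooth nonincreasing function $P$ with $P=1$ on $[0,1]$ and $P=0$ on $[2,\infty)$. Let $U(z)=\exp(-z^2/(1-z^2))$ on $[0,1)$, and $U=0$ beyond. Checking $z\le1/2$ and $z\ge1/2$ separately gives $\min\{U,1-U\}\le|U'|$.

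Our basic form is the sum of a *floor*, a *plateau* and a *ridge*:
$$F(t,y)=-H(t)+p(t)\,P\Big(\frac{|y-\gamma(t)|}h\Big)+b(t)\,U\Big(\frac{|y-\gamma(t)|}{\rho(t)}\Big).\tag{14}$$
The ridge has center $\gamma$, radius $\rho$ and height $b$.

**Lemma 4.** Assume that
$$p\ge0,\qquad p'+b'=2H'>0,\qquad|\gamma'|+|\rho'|\lesssim1,\qquad H'+|b'|\lesssim(b/\rho)\log N.$$
Assume also that at time $t$ either (i) $p'=0$ and $p\gamma'=0$, or (ii) $\rho=8h$ and $\gamma'=0$. Then at $(t,y)$, $F$ increases at rate $\gtrsim H'/\log N$ in one of the following directions: towards $\gamma(t)$ at fixed $t$; along $+t$ if $U\ge1/2$; along $-t$ if $U<1/2$.

*Proof.* The derivative towards $\gamma(t)$ is at least $q=(b/\rho)|U'|$. In case (i), $\partial_tF=H'(2U-1)+O(q)$. In case (ii),
$$\partial_tF=H'(2P-1)+b'(U-P)+O(q).$$
The function $U$, and in case (ii) also $P$, differs from $\mathbf 1\{U\ge1/2\}$ by $O(\min\{U,1-U\})=O(|U'|)$. Hence $\partial_tF=\pm H'+O(q\log N)$, with the plus sign exactly when $U\ge1/2$. ∎

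The next lemma coils a long tube inside a cylinder, so that it advances along the axis at speed $1/\phi$.

**Lemma 5.** Let $\phi$ be large, let $h,\Lambda>0$, and put $R=ch\phi^{-1/(D-1)}$ for a small constant $c$. There is an embedding $\Gamma$ of $\mathbb R\times B(0,2R)$ into $\mathbb R\times B(0,h/2)$, with central curve $\psi(t)=\Gamma(t,0)$, such that:

1. The derivatives of $\Gamma$ and $\Gamma^{-1}$ of order $l\ge1$ are $O(R^{1-l})$.
2. Everywhere, $1/\phi\le\psi_1'\le1$ and $\partial_t\Gamma_1\ge1/(2\phi)$. On a middle interval of length between $\Lambda$ and $\Lambda+O(\phi R)$, we have $\psi_1'=1/\phi$.
3. Outside an $O(R)$-neighborhood of that interval, $\Gamma$ is the identity at the start. At the end it is a translation in $t$ combined with an orthogonal map $\Omega$ in $y$.

*Proof.* Take a Hamiltonian cycle in a $(D-1)$-dimensional grid with an even number $\asymp\phi^{1/(D-1)}$ of points per side, and round its corners. After scaling and translation, this gives a smooth unit-speed loop $Y$ in $B(0,h/4)$ with $Y(0)=0$. Its length is $\asymp\phi R$, its derivatives of order $l$ are $O(R^{1-l})$, and distinct strands are $\gtrsim R$ apart.

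Put $\psi=(\psi_1,Y\circ\vartheta)$, where $\vartheta'=(1-\psi_1'^2)^{1/2}$ and initially $\vartheta=0$. Let $\psi_1'$ fall smoothly from $1$ to $1/\phi$ over a time $\asymp R$, and later rise back in the same way. Choose the middle length so that $\vartheta$ makes a whole number of turns.

Half a turn advances $\psi_1$ by $\gtrsim R$. So the strands of $\psi$ are also $\gtrsim R$ apart, and for small $c$ its tubular neighborhood of radius $2R$ is embedded.

Let $\mathbf n_l$ be the normal frame with $\mathbf n_l'=-\langle\psi'',\mathbf n_l\rangle\psi'$ (Bishop, 1975), and set $\Gamma=\psi+\sum_ly_l\mathbf n_l$. Then $\partial_t\Gamma=(1+O(c))\psi'$, and the three properties follow. ∎

### C.3 The random function

We define a *level-$i$ chain* by downward induction on $i=I,\dots,1$. It is a function on an interval times $B(0,R_i)$, with floor $-\varepsilon_it$.

A chain starts with $p=0$ and a ridge of center $0$, radius $h_i$ and height $\asymp\delta_{i-1}$. It consists of $\lfloor m_{i-1}/m_i\rfloor$ *cycles*, followed by a closing phase. Throughout, $p'+b'$ is twice the rate of descent of the floor, and $p$ is constant unless stated otherwise. Transitions use a fixed smooth step function and take time $h_i$ unless stated otherwise.

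Cycle $j$ starts in the form (14) with $h=h_i$ and a constant center $\kappa_j$, where $\kappa_1=0$. It has three phases.

**Phase I: transfer of height to the plateau.** Widen the ridge to radius $8h_i$. Raise $p$ so that the ridge is left with height $b\asymp\delta_i$. Do this by interpolating $\log b$ between its old and new expressions, so that $|b'|/b\lesssim(\log N)/h_i$. Then narrow the ridge to radius $h_{i+1}$.

**Phase II: the next level.** If $i=I$, skip this phase and put $\xi=0$.

Otherwise, place the tube of Lemma 5, with $h=h_i$ and $\phi=\phi_i$, around the axis $y=\kappa_j$. It lies in the flat top of the plateau. In the coordinates of the tube, replace the floor $-\varepsilon_i\Gamma_1$ by
$$-\varepsilon_i\big[(1-\chi)\Gamma_1+\chi\psi_1\big],\qquad\chi=P(|y|/R_{i+1}).\tag{15}$$
This changes nothing at the ends of the tube, or near its lateral boundary to infinite order.

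Continue the ridge along the tube. On the middle interval, the floor in $\{|y|\le R_{i+1}\}$ has slope $\varepsilon_i/\phi_i=\varepsilon_{i+1}$. Insert an independent level-$(i+1)$ chain there. After that chain, the ridge keeps its final center $\kappa'$ in the tube coordinates. It leaves the tube with center $\kappa_j+\xi$, where $\xi=\Omega\kappa'$ and $|\xi|\ll h_i$.

**Phase III: the side exit.** This phase has length $3\ell_i$. Draw $T$ uniformly from its first third. Independently, draw $z_{j+1}$ uniformly from the ball $B((-1)^jR_i\mathbf e/2,\,R_i/10)$, where $\mathbf e$ is a fixed unit vector. Then $R_i/3\le|z_{j+1}-\kappa_j|\le2R_i$. Put
$$\gamma(t)=\kappa_j+\xi+\mu(t-T)(z_{j+1}-\kappa_j),\qquad\kappa_{j+1}=z_{j+1}+\xi.$$
Here $\mu$ increases from $0$ to $1$. Its derivative rises from $0$ to $1/R_i$ on $[0,h_i]$, and falls back to $0$ on $[R_i,R_i+h_i]$.

Choose a smooth nondecreasing radius $\omega(v)$, with derivatives of order $l$ bounded by $O(h_i^{1-l})$, such that
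$$\omega(v)=h_{i+1}\ \ (v\le20h_i),\qquad\omega(v)\asymp h_{i+1}(v/h_i)^{1/(2\nu+1)}\ \ (20h_i\le v\le\ell_i),\qquad\omega(v)=h_i\ \ (v\ge\ell_i).$$
This is consistent by (12). Let $a(t)$ equal $1$ until the last third of the phase, where it decreases to $0$. Define the old and new plateau profiles
$$A=a(t)P\Big(\frac{|y-\kappa_j|}{h_i}\Big),\qquad A^+=P\Big(\frac{|y-\gamma(t)|}{\omega(t-T)}\Big),$$
and set
$$F=-\varepsilon_it+pA+pA^+(1-A)+b(t)\,U\Big(\frac{|y-\gamma(t)|}{h_{i+1}}\Big).\tag{16}$$
We call $pA^+(1-A)$ the *exit term*. It vanishes for $t\le T+h_i/4$. At the end of the phase, (16) has the form (14) with center $\kappa_{j+1}$.

**Closing phase.** Proceed as in Phase I, but lower $p$ to zero and end with ridge radius $h_i$.

All lengths and heights are deterministic. By induction, a level-$(i+1)$ chain has length $\asymp\phi_i\ell_i$, so its tube advances by $O(\ell_i)$. A level-$i$ cycle therefore has length $\asymp\ell_i$, and $p+b$ grows by $\asymp\delta_i$ during it. It follows that $p+b\lesssim\delta_{i-1}$ in a level-$i$ chain, and that $b\asymp\delta_i$ in Phase III.

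**Level 0.** Work on $[0,t_*]\times[-1,1]^{D-1}$, with floor $-\varepsilon_0t$ and $p=0$. Start with a ridge of center $0$, height $\delta_0$ and radius $4\sqrt D$. Narrow it to radius $h_1$ over $[0,1]$, carry out Phase II with $i=0$, and continue the ridge to the face $t=t_*\asymp1$.

Call the resulting function $f$. An affine map onto $\mathcal X$ changes the norms and $G_f$ only by constant factors.

### C.4 Properties of the construction

**Lemma 6.** We have $G_f\gtrsim\delta/(r\log N)$, except on the disc where the ridge meets the face $t=t_*$.

*Proof.* The at most $I$ nested coordinate changes alter gradients by constant factors. Lemma 4 covers Phase I, the closing phases, the initial narrowing, and the support of the ridge at all other times. In the last case the ridge lies on a flat top, so the plateau is an additive constant.

In Phase II, outside the ridge and the inner chain, the $t$-derivative is $-\varepsilon_i$ outside the tube. Inside the tube it is at most $-\varepsilon_{i+1}/2$, by (15).

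In Phase III, outside the ridge, $F=-\varepsilon_it+p-p(1-A)(1-A^+)$. Outside the support of $A^+$, we have $\partial_tF\le-\varepsilon_i$. On that support, differentiate along the bounded vector field
$$\big(1,\ \gamma'+\omega'(y-\gamma)/\omega\big),$$
which preserves $A^+$. It suffices to show that $A$ does not increase along this field.

- If $t-T\ge20h_i$, the supports of $A$ and $A^+$ are disjoint.
- If $t-T<20h_i$, then $\omega'=0$, and $y-\kappa_j$ is within $o(h_i)$ of a nonnegative multiple of $z_{j+1}-\kappa_j$. Where $\nabla_yA\ne0$ we have $|y-\kappa_j|\ge h_i$, so $\gamma'\cdot(y-\kappa_j)\ge0$.

It remains to check that the ascent directions are feasible on the boundary. The direction towards the axis is always feasible. On the face $t=0$ we have $U\ge1/2$, so the direction $-t$ is not needed. On the face $t=t_*$, outside the ridge, $-t$ is an ascent direction. Finally, $\varepsilon_i\ge\delta/r$ by (13). ∎

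**Lemma 7.** We have $\|f\|_{H^s}=\tilde O(1)$ and $\|f\|_{\mathcal C^{k,\alpha}}=\tilde O(N^{-c_0})$, where $0<c_0<1/2$ does not depend on $I$.

*Proof.* Use smooth partitions of unity in $t$ to split each ridge according to the dyadic size $w$ of its radius. Split each exit term according to the dyadic size $v$ of $t-T$. The coordinate changes preserve the derivative bounds, because they vary on scales at least as large as those of the terms they carry.

Apart from the linear floor at level $0$, we obtain $O(\log N)$ layers. Up to logarithmic factors in $a$, they are as follows.

| Terms | $a$ | $w$ | $M$ | Energy |
|---|---|---|---|---|
| Plateaus, and ridges of radius $\asymp h_i$, in the tubes carrying level-$i$ chains | $\delta_{i-1}$ | $h_i$ | $M_i$ | $1$ |
| Exit terms at level $i$ | $\delta_{i-1}$ | $h_{i+1}(v/h_i)^{1/(2\nu+1)}$ | $N_iv/w$ | $1$ |
| Remaining ridges at level $i\ge0$ | $\delta_i$ | $w\gtrsim h_{i+1}$ | $\Lambda_i/w$ | $\lesssim1/\phi_i$ |
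| Changes (15) of the floor | $\varepsilon_iR_{i+1}$ | $R_{i+1}$ | $\Lambda_{i+1}/R_{i+1}$ | $\big(\frac{h_{i+1}}{\ell_i}\big)^2\big(\frac{h_{i+1}}{R_{i+1}}\big)^{2\nu-1}$ |

The second row uses (6). The last two use $\Lambda_{i+1}\delta_i^2=h_{i+1}^{2\nu+1}$. The linear floor has squared norm $O(\delta_0^2)=O(1/\phi_0)$. Every energy is $O(1)$, which proves the first claim.

Each layer has either $M\gtrsim N_1$, or $M\gtrsim1$ and energy $O(1/\phi_0)$. By (11), its Hölder norm is $\tilde O(N_1^{-1/2}+\phi_0^{-1/2})$. This proves the second claim. ∎

Fix a level-$I$ cycle, which we call the *cut*. It lies in one cycle at each level $i\ge1$. Let $Z_i$ be the image in the domain of that cycle's time interval times $B(0,R_i)$. Let $Z_0$ be the whole domain.

Order the pairs $(T,z)$ along the ridge, and call those preceding the cut's own pair the *past*. The sets $Z_i$ are determined by the past.

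**Lemma 8.** There is a function $f^-$, determined by the cut and the past, such that for every $x$,
$$\mathbb E\big[(f-f^-)^2(x)\mid\text{past}\big]\lesssim\delta^2m_I^3\sum_{i=0}^I\frac{\mathbf 1\{x\in Z_i\}}{m_i}.$$
Given the past, a fixed point lies in the disc of Lemma 6 with probability $O(N^{-3})$.

*Proof.* We obtain $f^-$ by erasing three kinds of terms. All probabilities below are conditional on the past.

*Later cycles.* In the level-$(i+1)$ chain containing the cut, erase the later cycles and the closing phase, keeping the floor. The erased terms are $O(\delta_i)$ and are supported in $Z_i$.

At a given $t$, they vanish unless $y$ is within $8h_{i+1}$ of the current $\kappa_j$ or $\gamma(t)$. Each of these centers contains a variable $z$ that is not in the past, with coefficient at least $1/2$. By (12), a fixed point is covered with probability $O(m_i^{-3})$. The contribution is $O(\delta_i^2m_i^{-3})=O(\delta^2/m_i)$.

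*The outgoing ridge.* For $i<I$, erase the ridge from the end of that chain to the end of the surrounding level-$i$ cycle, or to the end of the domain if $i=0$. It has height $O(\delta_i)$ and radius $h_{i+1}$. Its center is translated by the last variable $z$ of the inner chain, up to an orthogonal map. That variable is not in the past.

The covering probability is again $O(m_i^{-3})$, and the contribution is $O(\delta^2/m_i)$ on $Z_i$. The case $i=0$ proves the claim about the disc.

For $i=I$, erase the ridge in Phase III of the cut. It contributes $O(\delta_I^2)=O(\delta^2m_I^2)$ on $Z_I$.

*The exit.* For $i\ge1$, erase the exit term of the level-$i$ cycle containing the cut. Its height is $O(\delta_{i-1})$. Given $\xi$ and $v=t-T\ge h_i/4$, its center is uniform on a ball of radius $\gtrsim\min\{v,R_i\}$. By (6) and (12), the covering probability is at most a constant times
$$\frac1{\ell_i}\int_{h_i/4}^{3\ell_i}\Big(\frac{\omega(v)}{\min\{v,R_i\}}\Big)^{D-1}dv\ \lesssim\ \frac{h_i}{\ell_i}\Big(\frac{h_{i+1}}{h_i}\Big)^{D-1}+\Big(\frac{h_i}{R_i}\Big)^{D-1}\ \lesssim\ \frac1{m_{i-1}^2m_i}.$$
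The contribution is $O(\delta^2/m_i)$ on $Z_i$.

Everything that remains depends only on the past. ∎

### C.5 Proof of part (b) and Corollary 1

By Lemmas 6 and 7, a deterministic multiple $\varkappa f$, with $1\le1/\varkappa=\tilde O(1)$, lies in the RKHS ball. We can choose $r$ with $\delta/r=\tilde\Theta(\varepsilon)$ so that all its $\varepsilon$-stationary points lie in the final disc.

Suppose that a strategy finds one with probability at least $2/3$ using $n$ evaluations. Choose the cut uniformly and independently. For each realization of $f$, the $\asymp N_i$ possible sets $Z_i$ are disjoint and equally likely. By Markov's inequality, for a suitable constant $C$, with probability at least $0.9$ every $Z_i$ receives at most $Cn/N_i$ queries.

Now reveal the cut and the past, and stop the strategy just before it would exceed any of these quotas. The stopped strategy succeeds with probability more than $1/2$.

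Compare its run on $\varkappa f$ with its run on $\varkappa f^-$. The Kullback–Leibler divergence of the latter from the former is
$$\frac{\varkappa^2}{2\sigma^2}\,\mathbb E_{f^-}\sum_t(f-f^-)^2(x_t).$$
The run on $\varkappa f^-$ is independent of the variables outside the past. Averaging over them and using Lemma 8 bounds the divergence by a constant times
$$\varkappa^2\delta^2m_I^3\sum_{i=0}^I\frac n{N_im_i}\ \lesssim\ \frac{\varkappa^2n\delta^2m_I^3}N.\tag{17}$$

The output of the run on $\varkappa f^-$ lies in the final disc with probability $O(N^{-3})$. By Pinsker's and Jensen's inequalities, (17) must therefore be bounded below by a positive constant. Hence, by (7),
$$n\gtrsim\frac N{\delta^2m_I^3}=\Big(\frac\delta r\Big)^{-e_*}N^{-3\beta^I}.$$
Since $I$ is arbitrary, Theorem 2(b) follows.

For the Hölder ball, Lemma 7 allows $\varkappa=N^{c_0-o(1)}$. Write $\delta/r=N^{-q}$, so that $q>1/2>c_0$. The same argument applies with $\varepsilon=N^{-q+c_0+o(1)}$, and (17) gives $n\ge N^{e_*q-2c_0-3\beta^I-o(1)}$. Letting $I$ grow, the exponent is at least
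$$\frac{e_*q-2c_0}{q-c_0}>e_*,$$
because $e_*>2$. This proves Corollary 1. ∎

## Appendix D. Proof of Proposition 1

We adapt the parallel trap of Hollender and Zampetakis (2023). We use only (3) with $e_W\lesssim h^\nu$. For the Hölder ball, this holds by Taylor's theorem. As before, we may assume that all estimates attain their accuracy.

Maintain a box $Q\subset\mathcal X$, a point $x\in Q$ and a number $\eta\ge0$ such that
$$f(y)<f(x)+\eta\|y-x\|\quad\text{on the boundary of $Q$ relative to $\mathcal X$}.\tag{18}$$
Initially $Q=\mathcal X$ and $\eta=0$.

In each round, let $\ell$ be the longest side of $Q$. Let $\Sigma$ be the union of the cross-sections at one third and two thirds of that side. Using fits on cubes of side $h\asymp(\tau\ell)^{1/\nu}$, compute an estimate $\hat f$ with error at most $\tau\ell$ on $\Sigma\cup\{x\}$. Let $x'$ maximize $\hat f(y)-\eta\|y-x\|$ on $\Sigma$. Move to $x'$ if the maximum is at least $\hat f(x)+2\tau\ell$.

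A move gains at least $\eta\|x'-x\|$, so it preserves (18) by the triangle inequality. Whether or not we move, the new point satisfies
$$f(y)\le f(x)+\eta\|y-x\|+4\tau\ell\qquad(y\in\Sigma).$$
One of the two cross-sections is at distance at least $\ell/6$ from $x$. Remove the third of $Q$ beyond it, and increase $\eta$ by $25\tau$. Then (18) holds again.

After $O(\log(1/\varepsilon))$ rounds, all sides are at most $w=c\tau^{1/(\nu-1)}$. By (18), a maximizer of $f(y)-\eta\|y-x\|$ over $Q$ avoids the relative boundary, so it is $\eta$-stationary. Fit a polynomial $\hat p$ at accuracy $\tau w$ on a cube of side $w$ containing $Q$, and return a minimizer of $G_{\hat p}$ on $Q$. By (3), this point has $G_f\le\eta+4\tau\le\varepsilon$.

A round costs $\tilde O\big((\ell/h)^{D-1}(\tau\ell)^{-2}\big)$ evaluations. This is a power of $\ell$, so it is largest at $\ell=w$ or at $\ell=1$. These two values give the two terms of the proposition. ∎
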